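# A Short Proof of the Kleisli Representation of Decorated Traversable Monads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic reasoning about first-order syntax with binders can be organized around *decorated traversable monads* (DTMs) on the category of sets. Dunn, Tannen and Zdancewic proved that two definitions of DTMs are equivalent: a categorical one with five operations and nineteen equations, and a Kleisli-style one with two operations and four equations. Their proof verifies the equations individually and leaves one direction and the round trips to a Coq development. We give a short, complete proof for an arbitrary monoid of contexts. Decorated traversable functors turn out to be the *uniform* endofunctors of a single category, with their tensor product given by composition. The two definitions of a DTM are then the two classical presentations of a monad on that category, subject to matching uniformity conditions.

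## 1 Introduction

Operations on syntax with binders tend to do three things. They replace variables by terms, they consult the binders above each variable, and they collect information from the variables in order. Decorated traversable monads axiomatize these three abilities, and they underlie the Tealeaves library for formal metatheory [2, 3].

The axioms come in two forms. The categorical form describes a DTM as a monoid in a category of structured endofunctors. The Kleisli form describes it through one recursion combinator, $\mathrm{binddt}$. The main theorem of Dunn, Tannen and Zdancewic [1, Theorem 4.2] says that the forms are equivalent. Their direct proof has 28 obligations: four laws in one direction, nineteen in the other, and five round-trip identities. The first four are derived with string diagrams in [1], and the others are deferred to Coq.

The theorem resembles the equivalence between monads and Kleisli triples, which has a proof of a few lines in any category. We choose a category in which those same lines apply to DTMs.

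**Contributions.** This paper contributes the following.

- We identify decorated traversable functors, their morphisms and their tensor product with uniform endofunctors of a category $\mathbf K$, their plain natural transformations and their composition (Lemmas 3.6 and 3.7). No monad is involved in this step.
- We deduce the full equivalence, including both round trips, with the translations of [1] (Theorem 4.2). The proof also works for any class of applicative functors that contains the identity and is closed under composition (Corollary 4.3).

The saving comes from the fact that the laws relating the monad to decoration and traversal need no derivations of their own. Together they say that the unit and multiplication are natural on $\mathbf K$. We use the definitions of [1] but none of its results.

**Layout.** Section 2 recalls the two presentations of an ordinary monad and motivates our construction. Section 3 defines DTMs, introduces $\mathbf K$, and describes its uniform endofunctors. Section 4 proves the equivalence. Section 5 discusses related work, and Section 6 concludes.

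Throughout, $W$ is a monoid with unit $e$, and $Fh$ denotes the action of a functor $F$ on a function $h$. Applicative functors [9] are lax monoidal endofunctors of $(\mathbf{Set},\times)$, and applicative morphisms are monoidal natural transformations. We use just two standard facts about them [6, Section 3]: applicative functors form a monoid under composition, with the identity functor $\mathbb 1$ as unit, and applicative morphisms are natural. The letters $F,G$ range over applicative functors and $\phi:F\Rightarrow G$ over applicative morphisms. Object subscripts are usually omitted.

## 2 Monads and Variable Binding

We begin with ordinary monads on an arbitrary category, whose composition we write $\bullet$.

**Definition 2.1.** A *monad* is an endofunctor $S$ with natural transformations $\eta:\mathrm{Id}\Rightarrow S$ and $\mu:SS\Rightarrow S$ such that
$$\mu\bullet\eta=\mathrm{id},\qquad \mu\bullet S\eta=\mathrm{id},\qquad \mu\bullet\mu=\mu\bullet S\mu .$$
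A *Kleisli triple* consists of a map $S$ on objects, arrows $\eta:A\to SA$, and an *extension* $f^*:SA\to SB$ of each arrow $f:A\to SB$, such that
$$\text{(M1)}\ \ \eta^*=\mathrm{id},\qquad \text{(M2)}\ \ f^*\bullet\eta=f,\qquad \text{(M3)}\ \ g^*\bullet f^*=(g^*\bullet f)^* .$$

The following lemma is classical [7]. We include its proof for completeness.

**Lemma 2.2 (Manes).** *Fix the object map and $\eta$. Monads correspond bijectively to Kleisli triples by*
$$f^*=\mu\bullet Sf,\qquad\text{with inverse}\qquad Sf=(\eta\bullet f)^*,\quad \mu=\mathrm{id}^* .$$

*Proof.* Start with a monad. Then (M1) is a unit law, and (M2) and (M3) follow from
$$\mu\bullet Sf\bullet\eta=\mu\bullet\eta\bullet f=f,\qquad \mu\bullet Sg\bullet\mu\bullet Sf=\mu\bullet\mu\bullet SSg\bullet Sf=\mu\bullet S(\mu\bullet Sg\bullet f).$$
The monad is recovered, since $(\eta\bullet f)^*=\mu\bullet S\eta\bullet Sf=Sf$ and $\mathrm{id}^*=\mu$.

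Start with a triple. By (M3) and (M2), $g^*\bullet Sf=(g\bullet f)^*$. Taking $g=\mathrm{id}$ gives $\mu\bullet Sf=f^*$, so the triple is recovered. Taking $g=\eta\bullet k$ shows that $S$ preserves composition. Next, (M3) gives $g^*\bullet\mu=(g^*)^*=\mu\bullet S(g^*)$. This is naturality of $\mu$ when $g=\eta\bullet k$, and associativity when $g=\mathrm{id}$. Finally, (M1) gives $S\,\mathrm{id}=\mathrm{id}$ and $\mu\bullet S\eta=\eta^*=\mathrm{id}$, while (M2) gives $Sk\bullet\eta=\eta\bullet k$ and $\mu\bullet\eta=\mathrm{id}$. ∎

### 2.1 Counting Binders

A familiar recursion suggests where to apply this lemma. Let $\mathtt{term}\,A$ be the set of lambda terms with nameless binders and leaves in $A$. Given $f:\mathbb N\times A\to\mathtt{term}\,B$, one substitutes according to binding depth by carrying a counter:
$$f^*_n(\mathtt{Var}\,a)=f(n,a),\qquad f^*_n(\mathtt{App}\,s\,t)=\mathtt{App}\,(f^*_n s)\,(f^*_n t),\qquad f^*_n(\mathtt{Lam}\,t)=\mathtt{Lam}\,(f^*_{n+1}t).$$
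The combinator $\mathrm{binddt}$ returns only $f^*_0$. This loses nothing, because $f^*_n$ is obtained by applying the combinator to $(m,a)\mapsto f(n+m,a)$. However, the whole family is a function $\mathbb N\times\mathtt{term}\,A\to\mathtt{term}\,B$, which has the same form as $f$. If we keep the whole family, then $f$ and $f^*$ are arrows of one category, as Lemma 2.2 requires.

## 3 Decorated Traversable Functors as Endofunctors

We first recall the categorical definition of DTMs. We then build the category suggested by Section 2.1 and compare the two.

### 3.1 Decorations and Traversals

We use the following functions, where $H$ is any endofunctor of $\mathbf{Set}$:
$$\mathrm{in}_w(a)=(w,a),\qquad \mathrm{extr}(w,a)=a,\qquad \mathrm{dup}(w,a)=(w,(w,a)),$$
$$\mathrm{mul}(u,(w,a))=(uw,a),\qquad \mathrm{st}_H(w,x)=H(\mathrm{in}_w)(x).$$
The next two definitions collect those of [1, Section 3]. There, $\mathrm{st}_F$ appears as the traversal of the functor $W\times-$.

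**Definition 3.1.** A *decorated traversable functor* is a functor $T:\mathbf{Set}\to\mathbf{Set}$ with functions
$$\mathrm{dec}:TA\to T(W\times A),\qquad \mathrm{dist}_F:TFA\to FTA$$
for all $A$ and $F$, such that for all functions $h$ and all $F,G,\phi$:

$$
\begin{aligned}
\mathrm{dec}\circ Th&=T(W\times h)\circ\mathrm{dec} &&\text{(D1)}\\
T\mathrm{extr}\circ\mathrm{dec}&=\mathrm{id} &&\text{(D2)}\\
\mathrm{dec}\circ\mathrm{dec}&=T\mathrm{dup}\circ\mathrm{dec} &&\text{(D3)}\\
\mathrm{dist}_F\circ TFh&=FTh\circ\mathrm{dist}_F &&\text{(D4)}\\
\mathrm{dist}_{\mathbb 1}&=\mathrm{id} &&\text{(D5)}\\
\mathrm{dist}_{FG}&=F\mathrm{dist}_G\circ\mathrm{dist}_F &&\text{(D6)}\\
\mathrm{dist}_G\circ T\phi&=\phi\circ\mathrm{dist}_F &&\text{(D7)}\\
F\mathrm{dec}\circ\mathrm{dist}_F&=\mathrm{dist}_F\circ T\mathrm{st}_F\circ\mathrm{dec} &&\text{(D8)}
\end{aligned}
$$

A *morphism* from $T$ to $T'$ is a family of functions $\psi:TA\to T'A$ such that
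$$\psi\circ Th=T'h\circ\psi,\qquad \psi\circ\mathrm{dec}=\mathrm{dec}'\circ\psi,\qquad F\psi\circ\mathrm{dist}_F=\mathrm{dist}'_F\circ\psi. \tag{3.1}$$

For syntax trees, $\mathrm{dec}$ labels each leaf with its binding context, and $\mathrm{dist}$ performs the effects stored at the leaves in order.

**Definition 3.2.** The *tensor product* of $T$ and $T'$ is the functor $TT'$ with
$$\mathrm{dec}^{TT'}=T(T'\mathrm{mul}\circ\mathrm{st}_{T'})\circ\mathrm{dec}\circ T\mathrm{dec}',\qquad \mathrm{dist}^{TT'}_F=\mathrm{dist}_F\circ T\mathrm{dist}'_F. \tag{3.2}$$
The *tensor unit* is $\mathbb 1$ with $\mathrm{dec}=\mathrm{in}_e$ and $\mathrm{dist}_F=\mathrm{id}$. A *DTM* is a monoid for this tensor product. That is, it is a decorated traversable functor $T$ with morphisms $\mathrm{ret}:\mathbb 1\to T$ and $\mathrm{join}:TT\to T$ satisfying the three monad laws.

The nineteen equations are thus the two functor laws, (D1)–(D8), two copies of (3.1), and the three monad laws. We need not assume that (3.2) satisfies (D1)–(D8), since this will follow from Lemma 3.7.

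### 3.2 Arrows in Context

**Definition 3.3.** The category $\mathbf K$ has sets as objects. An arrow $f:A\rightsquigarrow B$ consists of an applicative functor $F$, called its *grade*, and a family of functions
$$f_w:A\to FB\qquad(w\in W),$$
called its *components*. We write $\bar f:W\times A\to FB$ for the function $(w,a)\mapsto f_w(a)$. If $g:B\rightsquigarrow C$ has grade $G$, then $g\bullet f$ has grade $FG$ and components
$$(g\bullet f)_w=Fg_w\circ f_w .$$
An arrow is *constant* if its components are all equal, and *plain* if it is constant of grade $\mathbb 1$. We write $[h]$ for the plain arrow with components $h$.

Both bracketings of $k\bullet g\bullet f$ have components $FGk_w\circ Fg_w\circ f_w$, and $[\mathrm{id}]$ is the identity. So $\mathbf K$ is a category, and $[-]:\mathbf{Set}\to\mathbf K$ is a faithful functor. The hom-collections are large, so $\mathbf K$ lives in the same higher universe as the collection of applicative functors.

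An arrow $f$ of grade $F$ can be *shifted* by $u\in W$, or moved to grade $G$ along $\phi$:
$$(f\odot u)_w=f_{uw},\qquad (\phi f)_w=\phi\circ f_w .$$
These two constructions commute, and directly from the definitions,
$$f_u=(f\odot u)_e,\qquad (f\odot u)\odot w=f\odot uw,\qquad (g\bullet f)\odot u=(g\odot u)\bullet(f\odot u). \tag{3.3}$$
In particular, an arrow is constant exactly when every shift fixes it.

**Definition 3.4.** An operation $\Theta$ from arrows $A\rightsquigarrow B$ to arrows $A'\rightsquigarrow B'$ is *uniform* if it preserves grades and
$$\Theta(f\odot u)=(\Theta f)\odot u,\qquad \Theta(\phi f)=\phi(\Theta f).$$
An endofunctor of $\mathbf K$, or an extension operation on $\mathbf K$, is uniform if it is so on each hom-collection.

The next lemma lets us define uniform operations, and reason about them, using only the component at $e$.

**Lemma 3.5.**

1. *Uniform operations preserve constant arrows and plain arrows. They are closed under composition and include $f\mapsto[h]\bullet f$.*
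2. *Setting $\theta f=(\Theta f)_e$ gives a bijection between uniform operations $\Theta$ and operations $\theta$ that send each $f:A\rightsquigarrow B$ of grade $F$ to a function $A'\to FB'$ and satisfy $\theta(\phi f)=\phi\circ\theta f$.*
3. *Consider two expressions of the same type and grade, built from arrow variables and plain arrows by $\bullet$ and uniform operations. If their $e$-components agree for all values of the variables, then the expressions agree for all values of the variables.*

*Proof.* (1) If every shift fixes $f$, then every shift fixes $\Theta f$. Closure under composition is immediate. The operation $f\mapsto[h]\bullet f$ commutes with shifts by (3.3), and with $\phi$ because $\phi$ is natural.

(2) Uniformity forces $\theta(\phi f)=\phi\circ\theta f$ and $(\Theta f)_w=\theta(f\odot w)$. Conversely, given $\theta$, define $\Theta$ by the latter formula. Its $e$-component is $\theta$. It commutes with $\phi$ because $\theta$ and the shifts do. It commutes with shifts because $(\Theta(f\odot u))_w=\theta(f\odot uw)=(\Theta f)_{uw}$.

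(3) By (3.3) and uniformity, shifting such an expression by $u$ amounts to shifting each variable by $u$. Its $u$-component is therefore its $e$-component at the shifted values. ∎

### 3.3 Uniform Endofunctors

Besides the plain arrows, two kinds of arrow suffice to build all others. One reads the context and the other performs an effect:
$$\mathrm{ask}:A\rightsquigarrow W\times A\ \text{ of grade }\mathbb 1,\quad \mathrm{ask}_w=\mathrm{in}_w;$$
$$\mathrm{run}_F:FA\rightsquigarrow A\ \text{ of grade }F,\quad (\mathrm{run}_F)_w=\mathrm{id}.$$
Since $f_w=\bar f\circ\mathrm{in}_w$, every arrow of grade $F$ factors as
$$f=\mathrm{run}_F\bullet[\bar f]\bullet\mathrm{ask}. \tag{3.4}$$

**Lemma 3.6.** *Uniform endofunctors $S$ of $\mathbf K$ correspond bijectively to decorated traversable functors $T$ with the same object map, by*
$$[Th]=S[h],\qquad \mathrm{dec}=(S\,\mathrm{ask})_e,\qquad \mathrm{dist}_F=(S\,\mathrm{run}_F)_e. \tag{3.5}$$
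*The inverse is determined, for $f$ of grade $F$, by*
$$(Sf)_e=\mathrm{dist}_F\circ T\bar f\circ\mathrm{dec}. \tag{3.6}$$

*Proof.* Let $S$ be uniform. It preserves plain arrows, so (3.5) defines a functor $T$. The identities below hold in $\mathbf K$, because their two sides have the same grade and the $w$-component shown. Applying $S$ and taking $e$-components turns each identity into the law beside it.

| Identity in $\mathbf K$ | $w$-component | Law |
|---|---|---|
| $\mathrm{ask}\bullet[h]=[W\times h]\bullet\mathrm{ask}$ | $a\mapsto(w,ha)$ | (D1) |
| $[\mathrm{extr}]\bullet\mathrm{ask}=[\mathrm{id}]$ | $\mathrm{id}$ | (D2) |
| $\mathrm{ask}\bullet\mathrm{ask}=[\mathrm{dup}]\bullet\mathrm{ask}$ | $a\mapsto(w,(w,a))$ | (D3) |
| $\mathrm{run}_F\bullet[Fh]=[h]\bullet\mathrm{run}_F$ | $Fh$ | (D4) |
| $\mathrm{run}_{\mathbb 1}=[\mathrm{id}]$ | $\mathrm{id}$ | (D5) |
| $\mathrm{run}_{FG}=\mathrm{run}_G\bullet\mathrm{run}_F$ | $\mathrm{id}$ | (D6) |
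| $\mathrm{run}_G\bullet[\phi]=\phi\,\mathrm{run}_F$ | $\phi$ | (D7) |
| $\mathrm{ask}\bullet\mathrm{run}_F=\mathrm{run}_F\bullet[\mathrm{st}_F]\bullet\mathrm{ask}$ | $F\mathrm{in}_w$ | (D8) |

In the same way, (3.4) turns into (3.6). So $T$ determines $S$, by Lemma 3.5(2).

Conversely, let $T$ be decorated traversable. By (D7) and Lemma 3.5(2), formula (3.6) defines a uniform operation $S$ on each hom-collection. If $f$ is constant, then $\bar f=f_e\circ\mathrm{extr}$, so (D2) gives
$$(Sf)_e=\mathrm{dist}_F\circ Tf_e\qquad(f\text{ constant}). \tag{3.7}$$
Hence $(S\,\mathrm{run}_F)_e=\mathrm{dist}_F$, and $S[h]=[Th]$ by (D5). Since $\overline{\mathrm{ask}}=\mathrm{id}$, (D5) also gives $(S\,\mathrm{ask})_e=\mathrm{dec}$. Thus (3.5) holds, and in particular $S$ preserves identities.

For composition, let $f$ and $g$ have grades $F$ and $G$. Then

$$
\begin{aligned}
(Sg\bullet Sf)_e
&=F\mathrm{dist}_G\circ FT\bar g\circ F\mathrm{dec}\circ\mathrm{dist}_F\circ T\bar f\circ\mathrm{dec}\\
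&=F\mathrm{dist}_G\circ FT\bar g\circ\mathrm{dist}_F\circ T\mathrm{st}_F\circ\mathrm{dec}\circ T\bar f\circ\mathrm{dec}&&\text{by (D8)}\\
&=F\mathrm{dist}_G\circ\mathrm{dist}_F\circ T\big(F\bar g\circ\mathrm{st}_F\circ(W\times\bar f)\big)\circ\mathrm{dec}\circ\mathrm{dec}&&\text{by (D4), (D1)}\\
&=\mathrm{dist}_{FG}\circ T\big(F\bar g\circ\mathrm{st}_F\circ(W\times\bar f)\circ\mathrm{dup}\big)\circ\mathrm{dec}&&\text{by (D6), (D3).}
\end{aligned}
$$

The function under $T$ in the last line sends $(w,a)$ to $Fg_w(f_w\,a)$, so that line is $(S(g\bullet f))_e$. Lemma 3.5(3) now gives $Sg\bullet Sf=S(g\bullet f)$. ∎

The correspondence also accounts for morphisms and for the tensor product.

**Lemma 3.7.** *Let the uniform endofunctors $S,S'$ correspond to $T,T'$.*

1. *A family $\psi:TA\to T'A$ is a morphism exactly when $[\psi]$ is a natural transformation $S\Rightarrow S'$.*
2. *The identity functor of $\mathbf K$ corresponds to the tensor unit, and $SS'$ corresponds to the tensor product $TT'$.*

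*Proof.* (1) By Lemma 3.5(3), naturality means that $F\psi\circ(Sf)_e=(S'f)_e\circ\psi$ for every arrow $f$, where $F$ is its grade. For $f=[h]$, $\mathrm{ask}$ and $\mathrm{run}_F$, these are the three equations (3.1). Conversely, those three equations move $\psi$ past the three factors of (3.6).

(2) We evaluate (3.5). For the identity functor it gives $h$, $\mathrm{in}_e$ and $\mathrm{id}$, as required. For the uniform functor $SS'$ we have $SS'[h]=[TT'h]$. The arrow $S'\mathrm{run}_F$ is constant, so (3.7) gives
$$(SS'\mathrm{run}_F)_e=\mathrm{dist}_F\circ T\mathrm{dist}'_F .$$
Finally, $\overline{\mathrm{ask}\odot w}=\mathrm{mul}\circ\mathrm{in}_w$, so (3.6) and (D5) give
$$(S'\mathrm{ask})_w=(S'(\mathrm{ask}\odot w))_e=T'\mathrm{mul}\circ T'\mathrm{in}_w\circ\mathrm{dec}'.$$
In other words, $\overline{S'\mathrm{ask}}=T'\mathrm{mul}\circ\mathrm{st}_{T'}\circ(W\times\mathrm{dec}')$. Using (3.6) and (D5) again,
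$$(SS'\mathrm{ask})_e=T(T'\mathrm{mul}\circ\mathrm{st}_{T'})\circ T(W\times\mathrm{dec}')\circ\mathrm{dec},$$
and this is $\mathrm{dec}^{TT'}$ by (D1). ∎

## 4 The Kleisli Representation

We now recall the second presentation of DTMs [1, Definition 4.1]. For a function $g$ on $W\times B$, write $(g\odot u)(w,b)=g(uw,b)$, in agreement with the shift of arrows.

**Definition 4.1.** A *Kleisli-presented DTM* consists of a set $TA$ and a function $\mathrm{ret}:A\to TA$ for every set $A$, together with operations
$$\mathrm{binddt}_F:(W\times A\to FTB)\to(TA\to FTB)$$
satisfying

$$
\begin{aligned}
\mathrm{binddt}_{\mathbb 1}(\mathrm{ret}\circ\mathrm{extr})&=\mathrm{id}&&\text{(K1)}\\
\mathrm{binddt}_F\,f\circ\mathrm{ret}&=f\circ\mathrm{in}_e&&\text{(K2)}\\
F(\mathrm{binddt}_G\,g)\circ\mathrm{binddt}_F\,f&=\mathrm{binddt}_{FG}\big((w,a)\mapsto F(\mathrm{binddt}_G(g\odot w))(f(w,a))\big)&&\text{(K3)}\\
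\phi\circ\mathrm{binddt}_F\,f&=\mathrm{binddt}_G(\phi\circ f)&&\text{(K4)}
\end{aligned}
$$

**Theorem 4.2 (Dunn, Tannen and Zdancewic).** *Let $W$ be any monoid, and fix the sets $TA$ and the functions $\mathrm{ret}$. The formula*
$$\mathrm{binddt}_F\,f=F\mathrm{join}\circ\mathrm{dist}_F\circ Tf\circ\mathrm{dec} \tag{4.1}$$
*defines a bijection from DTMs to Kleisli-presented DTMs with these data. Its inverse is*

$$
\begin{aligned}
Th&=\mathrm{binddt}_{\mathbb 1}(\mathrm{ret}\circ h\circ\mathrm{extr}),&\qquad \mathrm{dec}&=\mathrm{binddt}_{\mathbb 1}(\mathrm{ret}),\\
\mathrm{join}&=\mathrm{binddt}_{\mathbb 1}(\mathrm{extr}),&\qquad \mathrm{dist}_F&=\mathrm{binddt}_F(F\mathrm{ret}\circ\mathrm{extr}).
\end{aligned}\tag{4.2}
$$

The formula for $\mathrm{dist}$ is printed in [1] with $\mathrm{ret}$ where the types require $F\mathrm{ret}$. Otherwise these are exactly the translations given there.

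*Proof.* Put $\eta=[\mathrm{ret}]$. We pass through four kinds of structure with the given object map and unit:

- (a) DTMs;
- (b) monads $(S,\eta,\mu)$ on $\mathbf K$ with $S$ uniform and $\mu$ plain;
- (c) Kleisli triples on $\mathbf K$ with uniform extension;
- (d) Kleisli-presented DTMs.

*(a) ↔ (b).* By Lemma 3.6, a decorated traversable structure on $T$ amounts to a uniform functor $S$. By Lemma 3.7, $\mathrm{ret}$ and $\mathrm{join}$ are morphisms exactly when $\eta:\mathrm{Id}\Rightarrow S$ and $\mu=[\mathrm{join}]:SS\Rightarrow S$ are natural. The monad laws on the two sides are equivalent, because $[-]$ is a faithful functor and $S[h]=[Th]$.

*(b) ↔ (c).* Lemma 3.5(1) shows that the bijection of Lemma 2.2 restricts to these structures. If $S$ is uniform and $\mu$ is plain, then $f\mapsto\mu\bullet Sf$ is uniform. If extension is uniform, then $f\mapsto(\eta\bullet f)^*$ is uniform and $[\mathrm{id}]^*$ is plain.

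*(c) ↔ (d).* By Lemma 3.5(2), uniform extension operations correspond bijectively to operations $\mathrm{binddt}$ satisfying (K4), with
$$(f^*)_w=\mathrm{binddt}_F(\bar f\odot w).$$
We have $\bar\eta=\mathrm{ret}\circ\mathrm{extr}$ and
$$\overline{g^*\bullet f}\,(w,a)=F(\mathrm{binddt}_G(\bar g\odot w))(\bar f(w,a)).$$
So the $e$-components of (M1), (M2) and (M3) are precisely (K1), (K2) and (K3). By Lemma 3.5(3), the two sets of laws are equivalent.

Each step is a bijection, so it remains only to read off the composite and its inverse. The $e$-component of $f^*=\mu\bullet Sf$ is (4.1), by (3.6). The $e$-component of $\mu=[\mathrm{id}]^*$ is the formula for $\mathrm{join}$. The $e$-component of $Sf=(\eta\bullet f)^*$ is
$$(Sf)_e=\mathrm{binddt}_F(F\mathrm{ret}\circ\bar f),$$
and taking $f=[h]$, $\mathrm{ask}$ and $\mathrm{run}_F$ gives the rest of (4.2). ∎

### 4.1 Smaller Classes of Applicatives

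Traversal over commutative applicative functors alone has been proposed for unordered containers [6, Section 5] and for quotiented syntax [1, Section 6]. The representation theorem survives this restriction.

**Corollary 4.3.** *Let $\mathcal A$ be a class of applicative functors that contains $\mathbb 1$ and is closed under composition. Theorem 4.2 remains true when $F$ and $G$ range only over $\mathcal A$ in both definitions.*

*Proof.* Allow only grades in $\mathcal A$ in Definition 3.3. The proofs form no grades other than $\mathbb 1$ and composites of given grades, so they apply unchanged. ∎

Commutative applicative functors form such a class, since they are the lax symmetric monoidal endofunctors of $(\mathbf{Set},\times)$.

## 5 Related Work

Dunn, Tannen and Zdancewic introduced Kleisli-presented DTMs in [2]. The categorical definition, Theorem 4.2 and its translations are from [1], and the shift $\odot$ is also theirs. Their derivation of (K3) manipulates decoration, traversal and multiplication together. Here the calculation with decoration and traversal (Lemma 3.6) never mentions a monad, and the calculation with monads (Lemma 2.2) never mentions decoration or traversal. In the converse direction, eight of the nineteen laws are images of identities that do not involve $T$, and the other eleven come from Lemma 2.2. The round trips are handled by the individual bijections.

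The closest precursor of Lemma 3.6 is in the Tealeaves library [3]. It calls the right side of (3.6) $\mathrm{mapdt}$ and translates in both directions between that combinator and the pair $\mathrm{dec},\mathrm{dist}$. We claim no novelty for that translation. The step added here is to keep all shifts of the combinator. This makes it an endofunctor, so that it can be composed with itself and carry a monad structure. DTMs are developed further in [4, 5]. We have not consulted the full texts of those two works, and our comparison of proofs is with [1] and its library.

Jaskelioff and Rypacek [6, Section 4.4] describe traversals as distributive laws over the action of applicative functors on sets. The correspondence between distributive laws and liftings to Kleisli categories is classical; see Manes and Mulry [8]. The category $\mathbf K$ is a graded version of the two-sided Kleisli category studied by Power and Watanabe [11], and categories with graded arrows go back to Wood [12].

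McDermott and Uustalu [10, Sections 3 and 4] give an account of strong monads with the same outline as ours. They present strong functors by their action on arrows in context, match this with the usual strength and its morphisms, and relate it to Kleisli extension.

## 6 Conclusion and Future Work

A DTM is a monad on $\mathbf K$ whose functor is uniform and whose unit and multiplication are plain. Evaluating the functor on plain arrows, $\mathrm{ask}$ and $\mathrm{run}$ yields the categorical presentation. Taking the $e$-component of its Kleisli extension yields $\mathrm{binddt}$.

The proof has not been mechanized, and it would be useful to learn how much it shortens the existing Coq development. We also leave open whether a suitable variant of $\mathbf K$ handles syntax with several sorts of variables or with renaming of binders.
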